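# Using Independent Disturbances to Justify a Complete Records Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniel, Kenward, Cousens and De Stavola gave two graphical conditions under which a conditional causal effect can be identified from the subjects with complete data. Their proof relies on two rules of the do-calculus, and through these on the d-separation theorem. We give a short proof that uses neither. The two conditions divide the disturbances of the structural equations into two groups, one serving the outcome and the other serving the exposure and the missingness indicator. Observing the covariates one at a time leaves the groups independent, and the theorem follows. As in the original, the model is acyclic with independent disturbances, and the effect is identified at the exposure and covariate values represented among the complete records. The variables may be discrete or continuous.

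**Keywords:** missing data; causal diagram; back-door criterion; structural equations.

## 1 Introduction

When a study has missing data, the easiest course is to discard the incomplete records. Daniel et al.<sup>1</sup> showed how a causal diagram can justify doing so. Their main result (Theorem 1 of their Web Appendix) gives two conditions under which the distribution of an outcome $Y$ given an exposure $A$ and covariates $\mathcal Z$, among the complete records, equals the causal effect of $A$ on $Y$ given $\mathcal Z$.

Their proof converts the conditions into separation statements in two different subgraphs, and applies a rule of Pearl's do-calculus<sup>2</sup> to each. Most of the work lies in those rules. They are derived from the d-separation theorem,<sup>3,4</sup> according to which blocked paths imply conditional independence. Related arguments using counterfactual diagrams<sup>5,6</sup> or adjustment criteria<sup>7,8</sup> rest on the same theorem.

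In this article we work directly with the structural equations. The argument needs one subgraph, one shortest path and a one-line fact about conditional independence. It deals with confounding and missingness in the same step, and assumes no result from the theory of graphical models.

Several of the ingredients are known. Cutting the arrows out of the conditioning variables and examining connected components is Darwiche's test for d-separation,<sup>9</sup> and Fritz and Klingler<sup>10</sup> use such a cut to prove a categorical d-separation theorem. Garrabrant et al.<sup>11</sup> describe conditional independence on finite spaces in terms of disjoint sets of background variables. Lemma 3 below is one of Dawid's elementary properties,<sup>12</sup> and its repeated use is the familiar observation that a public conversation leaves two parties' private randomness independent.<sup>13</sup> Our contribution is to combine these ideas into a direct proof.

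We begin in §2 with an example. The definitions are in §3, the theorem in §4 and its proof in §5. In §6 we remove one of the hypotheses when the exposure and covariates are discrete.

## 2 Motivating example

Suppose that an unmeasured variable $U$ affects a covariate $Z$ and the outcome, that $Z$ affects the exposure, and that the indicator $R$ of a complete record depends on $Z$ and $A$:

$$
\begin{aligned}
U&=\varepsilon_U, & Z&=f_Z(U,\varepsilon_Z), & Y&=f_Y(A,U,\varepsilon_Y),\\
A&=f_A(Z,\varepsilon_A), & R&=f_R(A,Z,\varepsilon_R).
\end{aligned}
$$

The five disturbances are independent. Learning $Z$ changes the distribution of those in the first row, but leaves them independent of those in the second. Once $Z$ is known, $A$ and $R$ are determined by the second row, so they tell us nothing more about $(U,\varepsilon_Y)$. Thus $f_Y(a,U,\varepsilon_Y)$ has the same distribution among complete records with $A=a$ and $Z=z$ as among all subjects with $Z=z$. The latter distribution is the conditional causal effect.

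We will show that the conditions of Daniel et al. always provide two such rows.

## 3 Preliminary definitions

**Definition 1** (causal model). Let $\mathcal G$ be a finite directed acyclic graph. Each node $W$ satisfies an equation

$$W=f_W(pa(W),\varepsilon_W),\tag{1}$$

where $pa(W)$ denotes its parents and the disturbances $\varepsilon_W$ are mutually independent. Functions are measurable and values lie in standard Borel spaces, so that conditional distributions exist.

The exposure $A$, outcome $Y$ and missingness indicator $R$ are distinct members of a set of nodes $\mathcal V_0$, all of which are observed when $R=1$. Throughout, $\mathcal Z\subseteq\mathcal V_0\setminus\{A,Y,R\}$. A node is not counted as its own ancestor or descendant.

**Definition 2** (conditional causal effect). Replace the equation for $A$ by $A=a$, and write $W_a$ for the resulting value of $W$. The *conditional causal effect* $pr(y\mid\check a,z)$ is the distribution of $Y_a$ given $\mathcal Z_a=z$.

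**Definition 3** (blocking). A *path* is a sequence of distinct nodes, each joined to the next by an arrow in either direction. An interior node is a *collider* if both adjacent edges of the path are arrows into it, and a *non-collider* otherwise. A set $\mathcal S$ *blocks* the path if some non-collider is in $\mathcal S$, or if some collider neither is in $\mathcal S$ nor has a descendant in $\mathcal S$.

**Definition 4** (generalised back-door criterion<sup>1</sup>). Add to $\mathcal G$ all remaining parents, disturbances included, of $A$ and of its descendants other than $R$. Then join two nodes by a dashed line whenever they share a child that is $R$ or an ancestor of $R$. Call the result $\mathcal M^+$. A *generalised path* may use dashed lines as well as arrows, while colliders and descendants are still defined by arrows alone. The set $\mathcal Z$ satisfies the *generalised back-door criterion* if

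- (a) it contains no descendant of $A$, and
- (b) it blocks each generalised path from $A$ to $Y$ in $\mathcal M^+$ that avoids $R$ and either begins with an arrow into $A$ or uses a dashed line.

All that we will need to know about $\mathcal M^+$ is that it contains $\mathcal G$.

## 4 The main result

**Theorem 1** (Daniel et al.<sup>1</sup>). In the model of Definition 1, suppose that

1. $\mathcal Z$ satisfies the generalised back-door criterion, and
2. $\mathcal Z\cup\{A\}$ blocks every path between $R$ and $Y$ in the graph obtained from $\mathcal G$ by deleting the arrows into $A$.

Then the conditional causal effect is identified from the complete records by

$$pr(y\mid\check a,z)=pr(y\mid a,z,R=1).\tag{2}$$

As in the original, (2) identifies the effect where its right-hand side is defined. For discrete $A$ and $\mathcal Z$, this means wherever $pr(a,z,R=1)>0$. In general, conditional distributions are defined only up to null sets, and we will exhibit a single family of distributions, indexed by $(a,z)$, that is a version of both sides.

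## 5 Proof of the main result

Restrict $\mathcal G$ to the members of $\mathcal Z\cup\{A,Y,R\}$ and their ancestors, and delete all arrows out of members of $\mathcal Z\cup\{A\}$. Call this graph $\mathcal H$. Let the *outcome side* $\mathcal O$ be the connected component of $Y$ in $\mathcal H$, ignoring directions. Let the *exposure side* $\mathcal E$ consist of the other nodes of $\mathcal H$.

**Lemma 2.** Under conditions 1 and 2, both $A$ and $R$ belong to $\mathcal E$.

*Proof.* Say that a node *leads to* a set if it belongs to the set or has a directed path to it in $\mathcal H$. Every node of $\mathcal H$ leads to $\mathcal Z\cup\{A,Y,R\}$: follow a directed path in $\mathcal G$ until it first meets this set.

Let $\mathcal T$ be the set of nodes leading to $\{A,Y,R\}$. At each node of $\mathcal T$ other than these three, mark one arrow of $\mathcal H$ from it to another node of $\mathcal T$. By acyclicity, the marked arrows divide $\mathcal T$ into three disjoint trees, directed towards the roots $A$, $Y$ and $R$.

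Suppose that $Y$ is connected to $A$ or $R$ in $\mathcal H$. Take a shortest path in $\mathcal H$ from the tree of $Y$ to the union of the other two trees. Its interior lies outside $\mathcal T$. Extending both ends along marked arrows therefore gives a path $p$ from $Y$ to one of $A$ and $R$ that avoids the other. This path has two properties.

- Each non-collider has an outgoing arrow in $\mathcal H$, and so is not in $\mathcal Z\cup\{A\}$.
- Each collider lies outside $\mathcal T$, and so leads to $\mathcal Z$. Indeed, an interior node in $\mathcal T$ has its marked outgoing arrow on $p$.

Now recall that no arrow of $\mathcal H$ leaves $A$. If $p$ ends at $A$, it does so with an arrow into $A$. It avoids $R$ and is not blocked by $\mathcal Z$ in $\mathcal M^+$, contrary to condition 1.

If $p$ ends at $R$, then $A$ lies neither on $p$ nor on the directed paths in $\mathcal H$ from its colliders to $\mathcal Z$. All of these paths survive when the arrows into $A$ are deleted from $\mathcal G$. Hence $p$ is not blocked there by $\mathcal Z\cup\{A\}$, contrary to condition 2. $\square$

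**Lemma 3.** If $U\perp\!\!\!\perp V\mid C$, and $W$ is a function of $(C,U)$ or of $(C,V)$, then $U\perp\!\!\!\perp V\mid(C,W)$.

*Proof.* By symmetry, let $W$ be a function of $(C,U)$. For every measurable set $B$,

$$pr(V\in B\mid C,W,U)=pr(V\in B\mid C,U)=pr(V\in B\mid C),$$

which is a function of $(C,W)$ alone. $\square$

*Proof of Theorem 1.* Write $\varepsilon_{\mathcal O}$ and $\varepsilon_{\mathcal E}$ for the disturbances of the two sides. If $W$ is a node of $\mathcal H$, each of its parents in $\mathcal G$ is either in $\mathcal Z\cup\{A\}$ or on the same side as $W$. Start from the equation for $W$ and substitute (1) repeatedly for parents outside $\mathcal Z\cup\{A\}$. This shows that

> $(\ast)$ each node of $\mathcal H$ is a function of the disturbances of its own side and of its ancestors in $\mathcal Z\cup\{A\}$.

We apply $(\ast)$ to the covariates, then to $A$ and $R$, and finally to $Y$.

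List $\mathcal Z$ as $Z_1,\dots,Z_m$, with ancestors before descendants. Since $A$ is not an ancestor of $Z_j$, each $Z_j$ is a function of $Z_1,\dots,Z_{j-1}$ and just one of $\varepsilon_{\mathcal O}$ and $\varepsilon_{\mathcal E}$. Starting from $\varepsilon_{\mathcal O}\perp\!\!\!\perp\varepsilon_{\mathcal E}$ and applying Lemma 3 to $Z_1,\dots,Z_m$ in turn, we obtain

$$\varepsilon_{\mathcal O}\perp\!\!\!\perp\varepsilon_{\mathcal E}\mid\mathcal Z.$$

By Lemma 2 and $(\ast)$, $A$ is a function of $(\mathcal Z,\varepsilon_{\mathcal E})$, and hence so is $R$. Therefore

$$\varepsilon_{\mathcal O}\perp\!\!\!\perp(A,R)\mid\mathcal Z.\tag{3}$$

Finally, $(\ast)$ expresses $Y$ as a function $h$ of $(A,\mathcal Z,\varepsilon_{\mathcal O})$ without using the equation for $A$. Intervening on $A$ thus leaves $h$ unchanged. It also leaves $\mathcal Z$ unchanged, since $\mathcal Z$ contains no descendant of $A$. Hence

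$$Y=h(A,\mathcal Z,\varepsilon_{\mathcal O}),\qquad Y_a=h(a,\mathcal Z,\varepsilon_{\mathcal O}).\tag{4}$$

Let $\mu_z$ be the distribution of $\varepsilon_{\mathcal O}$ given $\mathcal Z=z$. By (3), it is also the distribution of $\varepsilon_{\mathcal O}$ given $A=a$, $\mathcal Z=z$ and $R=1$. By (4), both sides of (2) are the distribution of $h(a,z,e)$ when $e$ is drawn from $\mu_z$. $\square$

## 6 A note on covariates affected by the exposure

This section is not needed for Theorem 1. We include it because the algorithm in §3.2 of Daniel et al.,<sup>1</sup> unlike their theorem, does not explicitly exclude descendants of $A$ from $\mathcal Z$.

**Proposition 4.** If $A$ and $\mathcal Z$ are discrete, then part (b) of Definition 4 and condition 2 together imply (2) wherever $pr(a,z,R=1)>0$.

*Proof.* Part (a) was not used in proving Lemma 2 or $(\ast)$. Let $W^*$ be the expression for $W$ in $(\ast)$, with the constants $(a,z)$ inserted for the arguments $(A,\mathcal Z)$. It depends only on the disturbances of the side containing $W$. Going through $\mathcal Z\cup\{A\}$ with ancestors first gives

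$$
\begin{aligned}
\{A=a,\ \mathcal Z=z,\ R=1\}&=\{A^*=a,\ \mathcal Z^*=z,\ R^*=1\},\\
\{\mathcal Z_a=z\}&=\{\mathcal Z^*=z\}.
\end{aligned}
$$

On the first event $Y=Y^*$, and on the second $Y_a=Y^*$. Each event is the intersection of $D=\{Z_j^*=z_j\text{ for all }Z_j\in\mathcal O\}$ with an event determined by $\varepsilon_{\mathcal E}$. Since $Y^*$ and $D$ are determined by $\varepsilon_{\mathcal O}$, both sides of (2) equal the distribution of $Y^*$ given $D$. $\square$

The algorithm also phrases blocking differently. It adds a dashed line between nodes sharing a child that is a member of $\mathcal Z$ or an ancestor of one, and then requires each relevant path to contain a collider or a member of $\mathcal Z$. Lemma 2 holds with this phrasing too: bypassing each collider of $p$ by such a dashed line gives a path containing neither.

## 7 Discussion

In this article we have derived the theorem of Daniel et al. from the independence of the disturbances. Their two conditions play the same role, with condition 1 keeping $A$ off the outcome side and condition 2 doing so for $R$. One construction can therefore replace the separate applications of the do-calculus to confounding and to missingness.

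The original argument is brief when the do-calculus is taken as given. Written out in full, it also requires the d-separation theorem, the derivation of two rules from that theorem, and the translation from generalised paths to separation given $R$. Here Lemma 2 is the only argument about paths, Lemma 3 supplies the conditional independence, and the intervention is the substitution in (4). No moral graph, intervention node, counterfactual diagram or factorisation of a density is needed.

The proof also shows that, given condition 2, it is enough in Definition 4(b) to check the ordinary back-door paths of $\mathcal G$ that avoid $R$. The extra nodes and dashed lines of $\mathcal M^+$ help to display how bias arises when the conditions fail, but the validity of the complete records analysis can be established without them.
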